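# File Splitting for Successive Omniscience

Claude

*Autonomous unpublished manuscript*

**Abstract.** Successive omniscience (SO) divides the communication for omniscience problem into stages. In each stage a complimentary user subset attains local omniscience without raising the total sum-rate. Many sources have no proper complimentary subset. We ask whether this obstacle survives when the file may be split, at no loss in sum-rate, into sub-files that follow different SO trees.

We answer this question in the asymptotic model, for $n$ users holding uncoded packets, each held by at most $\rho\le n$ users. If $\rho\le3$, some splitting lets every sub-file be exchanged in $n-1$ two-party stages. If $\rho=4$, a stage with more than $n/3$ parties can be unavoidable, and it is NP-hard to decide whether two-party stages suffice. In general, the number of stages that can be guaranteed for every sub-file is $\Theta\big(\frac n\rho\cdot\frac{\log n}{\log(2n/\rho)}\big)$. It is $2n/\rho+O(\rho)$ for $\rho\ge4$, and $\log_2n+\frac12\log_2\log_2n+O(1)$ for $\rho=n$. If packets are replaced by arbitrary independent components with at most $\rho$ observers each, it is exactly $\lceil (n-1)/(\rho-1)\rceil$.

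## I. Introduction

In the communication for omniscience (CO) problem [1], each user in a finite set $V$ observes one terminal of a multiple random source, and the users broadcast until all of them know the whole source. In coded cooperative data exchange (CCDE) [2], [3], the source is a file and each user starts with some of its packets.

Successive omniscience (SO) [4] lets a user subset attain local omniscience first, while the others overhear, and then treats it as one super-user. The subset is *complimentary* if the minimum sum-rate is still attainable afterwards. Ding, Sadeghi and Rakotoarivelo [5] found such subsets by the parametric (PAR) algorithm [6] and arranged them in an SO tree with at most $|V|-1$ stages. More stages mean fewer super-users in an average stage. With $|V|-1$ stages, every stage is a two-party exchange.

However, nothing guarantees more than one stage. Already a system of three users and three packets can have no proper complimentary subset [7, Example E.1], and prescribing the stages as in [8] then raises the sum-rate. These studies treat the file as a whole: packets are cut into chunks to realize fractional rates [3], but all chunks follow one schedule. This leads to our question. *If different parts of the file may follow different SO trees, how many stages can be guaranteed for every part at the minimum total sum-rate?*

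When each packet has two holders, the answer is implicit in [9]. A spanning tree packing attains the minimum sum-rate, and a tree can be contracted one edge at a time. Mukherjee, Chatterjee and Sethi [10] extended the packing approach, for secret key generation, to complete uniform hypergraphs and certain 3-uniform hypergraphs. Their packing for a general 3-uniform hypergraph need not be optimal.

For packets, the polyhedron we use is the partition relaxation of the Steiner tree problem. Chakrabarty, Könemann and Pritchard [11, Theorem 1] showed that each of its vertices is determined by a maximal chain of tight partitions, and deduced that the support is small. They also noted that hyperedges of size three give essentially a special case of the half-integral relaxation in [12]. Lemma IV.2 below is a version of their theorem for SO trees and general components. We use it in the opposite direction: a large support forces many stages. To our knowledge, the question above has not been studied before.

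### A. Contributions

Let $n=|V|$. We show that every packet source with $n\ge3$ can be split without loss so that each sub-file has a proper complimentary subset. We determine the guaranteed number of stages up to an absolute constant factor for every $n$ and every replication $\rho$, the largest number of holders of a packet. The answer is exact for $\rho\le3$, asymptotically exact for $4\le\rho=o(\sqrt n)$, and within two stages for $\rho=n$ and large $n$. Without splitting, the guarantee is one stage even for $\rho=2$.

There is a threshold between three and four holders. With three, two-party stages always suffice after splitting, and the splitting can be found in polynomial time. With four, the guarantee drops to $n/2+O(1)$ stages, and it is NP-hard to recognize when two-party stages suffice.

All results concern the asymptotic model. Local omniscience refers to the sub-file being exchanged, and the stages form a tree, which need not be a chain.

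### B. Organization

Section II gives the model and the main theorem. Section III collects properties of SO trees. Section IV constructs the splitting and proves the lower bounds. Section V proves the upper bounds using sources that cannot be split. Section VI proves the hardness result.

## II. System Model

Let $n=|V|\ge2$. The source consists of independent *components* indexed by a finite set $E$. Component $e$ is a finite-alphabet multiple source with entropy function $H_e$. It is constant at all users outside a nonempty set $V_e$ of *holders*. A vector $w\in\mathbb R_+^E$ gives the number of samples of each component per unit of block length, so the entropy function is $H_w=\sum_e w_eH_e$. We refer to $w$ as the source and to $\max_e|V_e|$ as its *replication*.

In a *packet source*, the holders of $e$ all observe the same uniform bits. Then $H_e(X)$ is $1$ if $X$ meets $V_e$ and $0$ otherwise, and $w_e$ is the *size* of packet $e$. Logarithms are to base 2.

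For a family $\mathcal S$ of disjoint nonempty subsets of $V$, let
$$D_w(\mathcal S)=\sum_{C\in\mathcal S}H_w(C)-H_w\Big(\bigcup\mathcal S\Big).$$
This is linear in $w$. A packet whose holders meet $j\ge1$ members of $\mathcal S$ contributes $(j-1)w_e$.

Let $\Pi(X)$ be the set of partitions of $X$. For $|X|\ge2$, the minimum sum-rate for omniscience in $X$ is [1], [13]
$$R_w(X)=H_w(X)-I_w(X),\qquad I_w(X)=\min_{\mathcal P\in\Pi(X):\,|\mathcal P|>1}\frac{D_w(\mathcal P)}{|\mathcal P|-1}.$$
Such an $X$ is complimentary if and only if $I_w(X)\ge I_w(V)$ [4, Theorem 4.2]. We count $V$ itself as complimentary.

### A. SO Trees

A *tree* is a family $\mathcal L$ of nonsingleton, nonempty subsets of $V$ that contains $V$, and in which any two members are nested or disjoint. Its members are called *stages*. The *children* of a stage $X$ are the maximal stages strictly inside $X$ and the remaining singletons of $X$. They form a partition $\mathcal P_X$ of $X$ into $q_X\ge2$ super-users. Telescoping gives, for every stage $X$,
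$$\sum_{Y\in\mathcal L:\,Y\subseteq X}(q_Y-1)=|X|-1,\qquad \sum_{Y\in\mathcal L:\,Y\subseteq X}D_w(\mathcal P_Y)=\sum_{i\in X}H_w(\{i\})-H_w(X).\tag{1}$$
The *stage matrix* $A$ has a row for each stage and a column for each component, and is defined by $(Aw)_X=D_w(\mathcal P_X)$ for all $w$.

An *SO tree* for $w$ is a tree whose stages are all complimentary for $w$. This includes the nested sequences and the agglomerative trees of [5], with one stage counted per subset. Let $\kappa(w)$ be the largest number of stages in an SO tree. By (1), $\kappa(w)\le n-1$. Equality holds exactly when some SO tree is *pairwise*, that is, has $q_X=2$ at every stage.

### B. Lossless Splitting

A *splitting* is a finite sum $w=\sum_tw^{(t)}$ with all $w^{(t)}\ge0$. It distributes the samples among independent *sub-sources*, which are exchanged separately. It is *lossless* if $\sum_tR_{w^{(t)}}(V)=R_w(V)$, or equivalently
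$$\sum_tI_{w^{(t)}}(V)=I_w(V).$$
In any splitting the left side is at most the right side, because $I_w(V)$ is a minimum of linear functions. Define
$$\kappa^*(w)=\max_{\text{lossless splittings}}\ \min_t\ \kappa(w^{(t)}).$$

**Example II.1.** Take four users and four unit packets, each user missing a different packet. Then $I_w(V)=8/3$ and $R_w(V)=4/3$. Pairs have $I_w=2$ and triples have $I_w=5/2$, so $\kappa(w)=1$.

Let sub-source $i$ take one third of each packet held by user $i$, as in the star packing of [10]. Its minimum sum-rate is $1/3$, so the splitting is lossless. In sub-source $i$, user $i$ can absorb the other users one at a time. Hence $\kappa^*(w)=3$.

Let $K(n,\rho)$ be the minimum of $\kappa^*$ over packet sources with $n$ users and replication at most $\rho$. Let $K_{\rm gen}(n,\rho)$ be the same minimum with arbitrary components. Put
$$\Phi(n,\rho)=\frac n\rho\cdot\frac{\log n}{\log(2n/\rho)},\qquad \sigma(n)=\min\Big\{k:\ k+\tbinom{k}{\lfloor k/2\rfloor}\ge n\Big\}.$$
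By Stirling's formula, $\sigma(n)=\log n+\frac12\log\log n+O(1)$.

**Theorem II.2 (guaranteed number of stages).** *Let $2\le\rho\le n$. With absolute implied constants:*

*(a) $K(n,\rho)=n-1$ if $\rho\le3$.*

*(b) $2n/\rho\le K(n,\rho)\le 2n/\rho+O(\rho)$ if $\rho\ge4$.*

*(c) $K(n,\rho)=\Theta(\Phi(n,\rho))$.*

*(d) $K(n,n)\ge\sigma(n)$, and $K(n,n)\le\sigma(n)+2$ for all sufficiently large $n$.*

*(e) $K_{\rm gen}(n,\rho)=\lceil (n-1)/(\rho-1)\rceil$.*

## III. Trees of Complimentary Subsets

Fix $w$ and a level $\gamma\ge0$. For nonempty $X$, let $f(X)=H_w(X)-\gamma$, and write $f[\mathcal S]=\sum_{C\in\mathcal S}f(C)$. This is the residual entropy function of [5] with $\alpha=H_w(V)-\gamma$.

Call $X$ *cohesive* if $f(X)\le f[\mathcal P]$ for all $\mathcal P\in\Pi(X)$. Equivalently, $X$ is a singleton or $I_w(X)\ge\gamma$. At level $I_w(V)$, the cohesive sets are the singletons and the complimentary subsets.

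Call a family $\mathcal S$ of at least two disjoint nonempty sets *irreducible* if
$$D_w(\mathcal S)\ge\gamma(|\mathcal S|-1),\qquad D_w(\mathcal S')<\gamma(|\mathcal S'|-1)\ \text{ for all }\mathcal S'\subsetneq\mathcal S\text{ with }|\mathcal S'|\ge2.$$
The next lemma uses standard arguments on the Dilworth truncation [14].

**Lemma III.1.**

*(a) If $X$ is cohesive and $\mathcal T$ is a family of disjoint sets that each meet $X$ and together cover $X$, then $f(\bigcup\mathcal T)\le f[\mathcal T]$.*

*(b) The union of an irreducible family of cohesive sets is cohesive.*

*(c) In an inclusion-maximal SO tree, every $\mathcal P_X$ is irreducible at level $I_w(V)$.*

*Proof.* (a) Submodularity gives $f(\bigcup\mathcal T)\le f(X)+\sum_{T\in\mathcal T}\big(f(T)-f(T\cap X)\big)$. Since $X$ is cohesive, $f(X)\le\sum_Tf(T\cap X)$.

(b) Let $X$ be the union of the family $\mathcal S$. Among the minimizers of $f[\mathcal P]$ over $\Pi(X)$, choose one with the fewest blocks. By (a), no member of $\mathcal S$ meets two blocks. If $|\mathcal P|>1$, every block is the union of a proper subfamily of $\mathcal S$. Irreducibility then gives $f[\mathcal P]\ge f[\mathcal S]\ge f(X)$.

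(c) The first inequality in the definition holds because $X$ is complimentary. If the second failed, a minimal subfamily violating it would be irreducible. By (b) its union is complimentary, and it could be added to the tree. ∎

We next check that every SO tree can be implemented at the minimum sum-rate. As in the recursive SO of [5], a stage may use broadcasts overheard earlier. For a rate vector $r$, write $r(C)=\sum_{i\in C}r_i$.

**Proposition III.2 (achievability).** *List the stages of an SO tree as $X_1,\dots,X_\ell=V$, subsets first. There are rate vectors $0=r^{(0)}\le\dots\le r^{(\ell)}$ such that $r^{(k)}-r^{(k-1)}$ is supported on $X_k$, the vector $r^{(k)}$ attains local omniscience in a set containing $X_k$, and $r^{(\ell)}(V)=R_w(V)$.*

*Proof.* Take $\gamma=I_w(V)$. Then $f\ge0$, since $H_w(\{i\})\ge D_w(\{\{i\},V\setminus\{i\}\})\ge\gamma$. At stage $k$, raise the coordinates in $X_k$ one after another as far as the constraints $r(C)\le f(C)$, $C\ne\emptyset$, allow.

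Each user of $X_k$ now lies in a *saturated* set, one with $r(C)=f(C)$. By submodularity, the union of two intersecting saturated sets is saturated. So the maximal saturated sets meeting $X_k$ are disjoint, and Lemma III.1(a) shows that their union $Y$ is saturated. For $C\subsetneq Y$,
$$r(C)=f(Y)-r(Y\setminus C)\ge H_w(Y)-H_w(Y\setminus C).$$
These are the constraints under which random binning attains omniscience in $Y$ [1]. At the last stage, $r(V)=f(V)=R_w(V)$. ∎

Any member of a child knows all of that child's observations and can transmit for it. A pairwise stage therefore needs at most two transmitters.

## IV. Splitting a Source

Scaling a source does not change its complimentary subsets, so from now on we work at level $\gamma=1$. A stage $X$ is *tight* for $w$ if $D_w(\mathcal P_X)=q_X-1$.

### A. Extreme Sources

An *extreme source* is a vertex $x$ of the polyhedron
$$Q=\{x\in\mathbb R_+^E:\ I_x(V)\ge1\}.$$
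It has $I_x(V)=1$, since otherwise $(1\pm\epsilon)x\in Q$ for small $\epsilon$.

**Lemma IV.1.** *Every source has a lossless splitting into at most $|E|+1$ sub-sources $u$, each of which is a positive multiple of an extreme source or has $I_u(V)=0$.*

*Proof.* The set $\mathcal C=\{(u,\beta):u\ge0,\ 0\le\beta\le I_u(V)\}$ is a pointed polyhedral cone. By Carathéodory's theorem, $(w,I_w(V))$ is a sum of at most $|E|+1$ vectors $(w^{(t)},\beta_t)$ on extreme rays. Then
$$I_w(V)=\sum_t\beta_t\le\sum_tI_{w^{(t)}}(V)\le I_w(V).$$
So the splitting is lossless and $\beta_t=I_{w^{(t)}}(V)$. If $\beta_t>0$, then $w^{(t)}/\beta_t$ is a vertex of $Q$. ∎

If $I_u(V)=0$, every nonsingleton subset is complimentary and $\kappa(u)=n-1$. It therefore suffices to prove the lower bounds for extreme sources.

**Lemma IV.2.** *Let $x$ be an extreme source and $\mathcal L$ an inclusion-maximal SO tree for $x$. Restrict the stage matrix to the tight stages and to the components with $x_e>0$. The resulting matrix has linearly independent columns. In particular, $|\mathcal L|\ge|\operatorname{supp}x|$.*

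*Proof.* Suppose $y\ne0$ is supported on $\operatorname{supp}x$ and $(Ay)_X=0$ at every tight stage. By Lemma III.1(c), each $\mathcal P_X$ is irreducible for $x$. It stays irreducible for $x\pm\epsilon y\ge0$ when $\epsilon$ is small, because each defining inequality is either strict or unchanged.

Applying Lemma III.1(b) from the leaves upwards shows that $V$ is cohesive for $x\pm\epsilon y$. Both vectors lie in $Q$, so $x$ is not a vertex. ∎

The hypergraph $\{V_e:x_e>0\}$ connects $V$, since otherwise $I_x(V)=0$. Hence $|\operatorname{supp}x|\ge(n-1)/(\rho-1)$, which is the lower bound in Theorem II.2(e).

### B. At Most Three Holders per Packet

The following theorem gives Theorem II.2(a). Its proof is a counting argument of the kind used in [15].

**Theorem IV.3 (pairwise SO).** *For an extreme packet source $x$ with replication at most three, every inclusion-maximal SO tree is pairwise.*

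*Proof.* Let $F$ be the set of packets with noninteger size. For each stage let $a(X)=\sum_{e\in F}A_{X,e}$. The entries of $A$ are nonnegative integers, and by (1) column $e$ sums to $|V_e|-1\le2$. Therefore
$$\sum_Xa(X)\le2|F|.$$
At a tight stage, $\sum_{e\in F}A_{X,e}x_e$ is an integer, so $a(X)\ne1$. By Lemma IV.2, at least $|F|$ tight stages have $a(X)>0$. Together these facts force $a(X)\in\{0,2\}$ at every stage.

Suppose $q_X\ge3$. A packet with $A_{X,e}>0$ is shared by two children of $X$, so irreducibility gives $x_e<1$. Thus only packets of $F$ contribute to $D_x(\mathcal P_X)$, and
$$D_x(\mathcal P_X)<2\le q_X-1.$$
This contradicts the fact that $X$ is complimentary. ∎

**Remark IV.4 (computation).** For rational packet sizes and $\rho\le3$, the splitting and the trees can be found in polynomial time. The PAR algorithm computes $I_u(V)$ and a minimizing partition, so it is a separation oracle for the polytope $\mathcal C\cap\{\sum_eu_e=1\}$. With such an oracle, a point can be written as a convex combination of vertices in polynomial time [16, Section 6.5].

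In each extreme source, repeatedly merge any two super-users that share packets of total size at least one. By Theorem IV.3, the merges made so far always extend to a pairwise SO tree, so the process reaches $V$.

### C. Any Number of Holders

**Theorem IV.5.** *Let $x$ be an extreme packet source with replication at most $\rho$, where $2\le\rho\le n$. Then*
$$\kappa(x)\ge\min\{n-1,\ 2n/\rho\},\qquad\kappa(x)\ge\sigma(n),\qquad\kappa(x)\ge\Phi(n,\rho)/4.$$

The proof is in Appendix A. The idea is that users with incomparable packet sets force a large support, while a user whose packets are all held by another user can be absorbed in a stage of its own. This completes the lower bounds in Theorem II.2.

## V. Sources That Cannot Be Split

An upper bound must hold for all splittings and all SO trees. The next lemma reduces this to checking one tree. Its proof is in Appendix B.

**Lemma V.1.** *Let $I_w(V)=1$, and let $\mathcal L$ be a tree whose stages are all tight for $w$.*

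*(a) Every sub-source $u$ in a lossless splitting satisfies $Au=I_u(V)\,Aw$.*

*(b) The stages of $\mathcal L$ are cohesive. The union and the intersection of two intersecting cohesive sets are cohesive.*

*(c) If every $\mathcal P_X$ is irreducible, then $\kappa(w)=|\mathcal L|$.*

Call a source with a tree *rigid* if every stage is tight, every $\mathcal P_X$ is irreducible, and the stage matrix has linearly independent columns. Lemma III.1(b) and (1) then give $I_w(V)=1$. By Lemma V.1(a), every lossless splitting consists of multiples of $w$. Hence
$$\kappa^*(w)=|\mathcal L|\quad\text{for every rigid system.}\tag{2}$$
As a starting point for constructions, we regard one user with no components and no stages as rigid.

### A. Building Rigid Systems

A *bridge* joins two systems on disjoint user sets by a new unit packet with one holder in each. It adds one stage, whose two children are the two user sets.

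An *extension* of a system on $V$ adds a set $U$ of users, who may hold old packets, and one new component $p$ with at most one holder in $V$. It adds the stage $V\cup U$, whose children are $V$ and the singletons of $U$. We require this stage to be tight and irreducible, with a nonzero entry in column $p$.

Both operations preserve rigidity. The old rows of the stage matrix are unchanged, and the new column is nonzero only in the new row. We use three extensions.

- **Parity.** Add $k\ge1$ users. They and one old user each observe one of $k+1$ uniform bits conditioned to have even parity. Give this component weight $k$. Then $D_w=k$ for the whole family of children, and $D_w=0$ for every proper subfamily.

- **Probe.** Choose a set $J$ of old packets of total size $w(J)<1$. Add one user who holds $J$ and a new packet of size $1-w(J)$, and give the new packet to one old user as well. The two children share total size one. The new packet has two holders, and each packet of $J$ gains one.

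- **$k$-fan.** Let $c=1/(\rho-1)$ and $2\le k\le\rho-2$. Choose $k$ old packets of size $(\rho-k)c$. Add $k$ users, each holding a different one of these and a common new packet of size $kc$.

To check the fan, note that a family of $j\ge2$ new users has $D_w=(j-1)kc<j-1$. The family consisting of $V$ and $j\ge1$ new users has
$$D_w=j(\rho-k)c+(j-1)kc=j+(j-k)c.$$
This equals $j$ when $j=k$ and is smaller when $j<k$. Fans exist only when $\rho\ge4$. They are modelled on Henneberg's vertex addition in rigidity theory, with packets as vertices and users as edges.

Starting from one user, $\lceil (n-1)/(\rho-1)\rceil$ parity extensions with $k\le\rho-1$ reach $n$ users. By (2), this proves Theorem II.2(e).

For packet sources we also need starting systems. Let $2\le d<m\le N$, and let $\mathcal F$ be a family of $N$ distinct $d$-subsets covering $[m]=\{1,\dots,m\}$. Call $\mathcal F$ *balanced* if every subfamily $\mathcal F'$ with $2\le|\mathcal F'|<N$ satisfies
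$$\frac{|\mathcal F'|-1}{|\bigcup\mathcal F'|-d}<\frac{N-1}{m-d}.\tag{3}$$
The edges of a cycle form a balanced family. So do all $d$-subsets of $[m]$, because $\big(\binom jd-1\big)/(j-d)$ is strictly increasing for $j>d$.

Given a balanced $\mathcal F$ and a connected hypergraph $\mathcal G$ on $[m]$, define the system $S(\mathcal F,\mathcal G)$ as follows.

- Each $j\in[m]$ is a packet of size $a=(N-1)/(Nd-m)$. Note that $0<a<1$.
- Each member of $\mathcal F$ is the packet set of one *core user*.
- Each $G\in\mathcal G$ gives a *link packet* of size $1-a$, which is also given to one core user.
- For each $G\in\mathcal G$ and $j\in G$, one *receiver* holds packet $j$ and link packet $G$.

**Lemma V.2.** *Let $g=\sum_{G\in\mathcal G}|G|$. The system $S(\mathcal F,\mathcal G)$ is rigid, with $N+g$ users and $g+1$ stages. Every SO tree for it has a stage with at least $N$ children.*

*Proof.* Merge all core users in the first stage, and then add the receivers one at a time. The core users of a subfamily $\mathcal F'$ have $D_w=a\,(d|\mathcal F'|-|\bigcup\mathcal F'|)$. Since $1/a=d-(m-d)/(N-1)$, the first stage is tight, and (3) makes it irreducible. Each later stage has two children sharing size $a+(1-a)=1$.

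Suppose $Ay=0$. The receiver rows give $y_j+y_G=0$ for $j\in G$. As $\mathcal G$ is connected, all $y_j$ are equal. The first row gives $(Nd-m)y_1=0$, so $y=0$.

By Lemma V.1(b) and irreducibility, a cohesive set containing two core users contains all of them. In any SO tree, take a minimal stage containing two core users. It contains $N$ of them, and each of its children contains at most one. ∎

### B. Bounded Replication

Let $S_m$ be the system in which $\mathcal F$ is a cycle and $\mathcal G$ is a path on $[m]$, with $m\ge3$. It has $3m-2$ users. Its link packets have size $1/m$ and three holders, and its other packets have at most four holders. Lemma V.2 gives the following contrast to Theorem IV.3.

**Corollary V.3.** *For $n=3m-2\ge7$, there is a packet source with replication four such that, in every lossless splitting, every SO tree of every nonzero sub-source has a stage with at least $(n+2)/3$ children.*

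*Proof of the upper bound in Theorem II.2(b).* Let $c=1/(\rho-1)$ and start from $S_{\rho-1}$. Call a packet *fresh* if it was created by a probe and has not been used since. A fresh packet has two holders, so it can be probed twice without exceeding replication four.

Probing one link packet gives a fresh packet of size $1-c$. Probing a fresh packet of size $c$ or $1-c$ twice gives two fresh packets of the other size. Probing a pair of fresh packets of size $c$, and then probing the result, gives a fresh packet of size $2c$. So $O(\rho)$ probes produce two queues of fresh packets:

- queue 1, with $\rho-2$ packets of size $2c$;
- queue 2, with two packets of size $1-c=(\rho-2)c$.

Now repeat the following round. Apply a $2$-fan to queue 2, and let its new packet replace the oldest packet of queue 1. Then apply a $(\rho-2)$-fan to queue 1, and let its new packet replace the oldest packet of queue 2.

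A packet enters queue 1 with two holders and gains at most $\rho-2$. A packet enters queue 2 with at most $\rho-2$ holders and gains at most two. The replication therefore stays at most $\rho$.

Each round adds $\rho$ users and two stages. The preparation uses $O(\rho)$ users, and fewer than $\rho$ bridges to single users bring the total to exactly $n$. By (2), $K(n,\rho)\le2n/\rho+O(\rho)$. If $n$ is too small for the preparation, the bound follows from $K(n,\rho)\le n-1$. ∎

### C. Large Replication

For $\mathcal G=\{[m]\}$, Lemma V.2 gives only $m+1$ stages, while $N$ can be exponential in $m$. Suitable choices of $\mathcal F$, joined by bridges, give the upper bounds in Theorem II.2(c) and (d). The details are in Appendix C.

## VI. Recognizing When Pairwise Stages Suffice

**Theorem VI.1.** *For packet sources with replication at most four and sizes in $\{1/3,2/3,1\}$, it is NP-hard to decide whether $\kappa^*(w)=n-1$.*

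*Proof.* We reduce from graph 3-colouring. For each vertex $v$, take a *triangle* of three users, with packets $t_{v,1},t_{v,2},t_{v,3}$ of size $2/3$ held by the three pairs. Each triangle is a tight irreducible stage. Join the triangles by bridges, and apply the following probes.

1. Probe $t_{v,i}$ twice, and then probe the pair of resulting packets. Call the new packet $p_{v,i}$.
2. Make one fresh copy of $p_{v,i}$ for each edge at $v$. Here, probing a packet once and the result twice yields two fresh copies of it.
3. For each edge $vv'$ and each $i$, probe the pair consisting of that edge's copies of $p_{v,i}$ and $p_{v',i}$.

The resulting source $w$ has polynomial size and the stated sizes and replication. Its tree is tight and irreducible, so $I_w(V)=1$. Two users of one triangle share only their triangle packet.

Consider the vectors $x\ge0$ for which all stages of this tree are tight. This means that the sizes in each triangle sum to two, bridges have size one, and a probe of $J$ creates a packet of size $1-x(J)$. Put $y_{v,i}=2x_{t_{v,i}}-1$. Then $p_{v,i}$ and its copies have size $y_{v,i}$. So these vectors $x$ correspond, by an affine bijection, to the solutions of
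$$y\ge0,\qquad\sum_iy_{v,i}=1,\qquad y_{v,i}+y_{v',i}\le1\ \text{ for every edge }vv'.\tag{4}$$
The source $w$ corresponds to $y\equiv1/3$.

A proper colouring gives a $0/1$ solution of (4). In the corresponding $x$, each triangle has sizes $1,\frac12,\frac12$ and can be merged in two tight pairwise stages. Thus $I_x(V)=1$ and $x$ has a pairwise SO tree. The three cyclic shifts of the colours give three such sources with average $w$. Hence $\kappa^*(w)=n-1$.

Conversely, take a lossless splitting into sub-sources with pairwise SO trees. Rescale one sub-source to a vector $x$ with $I_x(V)=1$. By Lemma V.1(a), our tree is tight for $x$, so $x$ gives a solution of (4).

In a pairwise SO tree for $x$, a minimal stage containing two users of triangle $v$ contains exactly two. By Lemma V.1(b), applied to $x$, this pair is cohesive. So $x_{t_{v,i}}\ge1$ for some $i$, which forces $y_{v,i}=1$. By (4), these indices form a proper colouring. ∎

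## VII. Conclusion

For packet sources in the asymptotic model, the absence of complimentary subsets comes from imposing one schedule on the whole file. After a lossless splitting, every sub-file has $\Omega(\Phi(n,\rho))$ stages, and this order is optimal. With at most three holders per packet, all stages can be two-party exchanges. With four, this can fail and is NP-hard to test.

We have not determined the guarantee when the stages must form a single chain, or when packets are indivisible. Our upper bounds concern subsets that are complimentary for the sub-source itself. They do not count subsets that become complimentary only after conditioning on overheard broadcasts.

## Appendix A: Proof of Theorem IV.5

Write $\kappa=\kappa(x)$ and $m=|\operatorname{supp}x|$. By Lemma IV.2, $m\le\kappa$.

*First bound.* Start from the singletons, and keep merging two blocks that share a packet of size at least one. By Lemma III.1(b), each merged set is complimentary. Suppose $n'$ blocks remain. If $n'=1$, then $\kappa=n-1$.

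Otherwise let $F=\{e:0<x_e<1\}$. Each block shares total size at least one with its complement, and only packets of $F$ contribute. So each block meets at least two packets of $F$, and $\rho|F|\ge2n'$.

Extend the $n-n'$ merges to a maximal SO tree. Each of them keeps its two children. If such a stage is tight, its row vanishes on $F$, because one packet already contributes at least one. By Lemma IV.2 there are at least $|F|$ other stages. Hence
$$\kappa\ge n-n'+2n'/\rho\ge2n/\rho.$$

*Second bound.* Consider the users' packet sets within $\operatorname{supp}x$. Choose one representative user for each distinct inclusion-maximal set, and let $N$ be their number. Every other user $i$ shares all of its data, of size $H_x(\{i\})\ge1$, with some representative. Absorbing these users one at a time gives $\kappa\ge n-N$.

An antichain of subsets of an $m$-set has at most $\binom m{\lfloor m/2\rfloor}$ members [17]. Therefore $n\le\kappa+\binom\kappa{\lfloor\kappa/2\rfloor}$, that is, $\kappa\ge\sigma(n)$.

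*Third bound.* Since $\log n\le\rho\log(2n/\rho)$, we have $\Phi\le n$. So we may assume $\kappa<n/2$. Then $N>n/2$, and hence $N\ge\sqrt n$.

We apply Katona's entropy argument for separating systems [18]. A uniformly random representative is determined by which packets it holds, and it holds each packet with probability at most $2\rho/n$. The binary entropy is at most one and at most $p\log(4/p)$, and the latter is increasing on $(0,1]$. Hence
$$\tfrac12\log n\le\log N\le m\cdot\frac{2\rho}n\log\frac{2n}\rho.$$
This gives $\kappa\ge m\ge\Phi/4$. ∎

## Appendix B: Proof of Lemma V.1

(a) Perform the stages $X_1,\dots,X_\ell$ of $\mathcal L$, subsets first. This gives partitions $\mathcal P_0,\dots,\mathcal P_\ell$ of $V$, from the singletons to $\{V\}$. For every $u$,
$$D_u(\mathcal P_{k-1})-D_u(\mathcal P_k)=(Au)_{X_k}.$$
Tightness gives $D_w(\mathcal P_k)=|\mathcal P_k|-1$. Every sub-source satisfies $D_u(\mathcal P_k)\ge(|\mathcal P_k|-1)I_u(V)$. Summed over a lossless splitting, these inequalities become an equality, so each of them is an equality. Subtracting consecutive equalities gives (a).

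(b) For nonempty $X$, let $s(X)=f(X)-\sum_{i\in X}f(\{i\})$. By (1), $s$ vanishes on $\mathcal L$. Apply the cohesion of $V$ to the partition into $X$ and singletons to get $s(X)\ge s(V)=0$.

A set $X$ is cohesive exactly when $s(X)\le\sum_{C\in\mathcal P}s(C)$ for all $\mathcal P\in\Pi(X)$. Since $s\ge0$ and $s$ vanishes on singletons, this means $s(X)=0$. For intersecting cohesive sets $X$ and $Y$, submodularity gives $s(X\cup Y)+s(X\cap Y)\le0$, so both terms vanish.

(c) We follow the Jordan–Dedekind argument for semimodular lattices. Consider partitions of $V$ into cohesive blocks. An *atomic step* merges a family of at least two blocks whose union is cohesive, where no proper subfamily of at least two blocks has a cohesive union. The tree $\mathcal L$ leads from the singletons to $\{V\}$ in $|\mathcal L|$ atomic steps. Write $\mathcal P\vee T$ for the result of merging all blocks of $\mathcal P$ that meet $T$.

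*Claim.* Suppose $\ell$ atomic steps lead from $\mathcal P$ to $\{V\}$, and $T$ is a cohesive union of at least two blocks of $\mathcal P$. Then at most $\ell-1$ atomic steps lead from $\mathcal P\vee T$ to $\{V\}$.

Let the steps be $\mathcal P_k=\mathcal P_{k-1}\vee X_k$, where $\mathcal P_0=\mathcal P$ and $X_k$ is the new block. Put $\mathcal Q_k=\mathcal P_k\vee T$. By (b) its blocks are cohesive, and $\mathcal Q_k=\mathcal Q_{k-1}\vee X_k$.

Let $Y$ be a cohesive union of at least two of the blocks of $\mathcal Q_{k-1}$ that meet $X_k$. Then $Y\cap X_k$ is a cohesive union of at least two blocks of $\mathcal P_{k-1}$, so it equals $X_k$. Thus $Y$ uses all the blocks meeting $X_k$. Each step from $\mathcal Q_{k-1}$ to $\mathcal Q_k$ is therefore atomic or changes nothing.

Take the first $k$ for which $T$ lies in one block of $\mathcal P_k$, so that $T\subseteq X_k$. At least two blocks of $\mathcal P_{k-1}$ meet $T$. Their union is cohesive, so it is $X_k$. Hence $\mathcal Q_{k-1}=\mathcal Q_k$, which proves the claim.

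Apply the claim to the stages of any SO tree $\mathcal L'$, subsets first. This gives $|\mathcal L'|\le|\mathcal L|$. By (b), $\mathcal L$ is itself an SO tree. ∎

## Appendix C: Upper Bounds in Theorem II.2(c) and (d)

*Part (d).* Let $d$ be least with $\binom{2d}d+2d\ge n$, and put $m=2d$ and $N=n-2d$. Then $2d\le\sigma(n)+1$ and
$$N>\tbinom{2d-2}{d-1}-2=2^{2d-o(d)}.$$
Let $\mathcal F$ consist of $\lfloor N/2\rfloor$ complementary pairs of $d$-subsets of $[m]$, and one further $d$-subset if $N$ is odd. For large $n$ we verify (3). Let $j=|\bigcup\mathcal F'|$.

- If $j=2d$, then (3) holds because $|\mathcal F'|<N$.
- If $3d/2<j<2d$, then $\mathcal F'$ contains no complementary pair. So $|\mathcal F'|-1\le(N-1)/2$, while $j-d>d/2$.
- If $j\le3d/2$, then $|\mathcal F'|\le2^{3d/2}<(N-1)/d$.

Thus $S(\mathcal F,\{[m]\})$ is rigid, with $n$ users and $2d+1\le\sigma(n)+2$ stages. Now apply (2).

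*Part (c).* By part (d), and by bridging single users for small sizes, every number of users up to $\rho$ admits a rigid packet system with $O(\log\rho)$ stages. Bridging such systems gives, for every $n'\ge1$, a rigid system on $n'$ users with replication at most $\rho$ and
$$O(\lceil n'/\rho\rceil\log\rho)\ \text{ stages.}\tag{5}$$
Put $t=n/\rho$. If $t<256$ or $\rho<5$, then (5) with $n'=n$ is $O(\Phi)$.

Otherwise let $b=\lceil\sqrt t\,\rceil\ge16$, and let $d\ge2$ be least with $\binom{bd-1}{d-1}>\rho-2$. Since $\binom{bj-1}{j-1}\ge b^{j-1}$, minimality gives $b^{d-2}\le\rho-2$. Hence $d=O(\log n/\log t)$.

We also have $\binom{2d-1}{d-1}\le\rho-2$. For $d=2$ this says $\rho\ge5$, and for $d\ge3$ it follows from $\binom{2d-1}{d-1}\le4^{d-1}\le b^{d-2}$.

Let $m$ be largest with $\Delta:=\binom{m-1}{d-1}\le\rho-2$. Then $2d\le m<bd$ and $m-1\le\Delta$. Moreover $\rho-2<\binom m{d-1}<2\Delta$, so $\Delta\ge\rho/4$.

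Let $\mathcal F$ consist of all $d$-subsets of $[m]$. The system $S(\mathcal F,\{[m]\})$ has $m+1$ stages and replication $\max\{\Delta+1,m+1\}\le\rho$. Its number of users is $n_0=m\Delta/d+m$, which satisfies
$$\frac{m\rho}{4d}\le n_0\le(b+1)\rho.$$
Bridge $\lfloor n/n_0\rfloor$ copies of it, and use (5) for the remaining users. The result is rigid, and its number of stages is at most
$$\frac n{n_0}(m+2)+O(b\log\rho)=O\big(dt+\sqrt t\,\log n\big)=O(\Phi).\qquad∎$$
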